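# Submodular Cost Submodular Cover with a Compact Influence Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of a directed social network must be stored in order to solve Submodular Cost Submodular Cover for its influence function, when the costs and the threshold are revealed afterwards. Suppose the costs have curvature at most $\rho$ and their singleton values differ by a factor of at most $\kappa$. A solution must cost at most $K\ge2$ times the optimum and reach a fixed fraction $1-\epsilon$ of the threshold. We show that the optimal number of bits per vertex is

$$D=\min\left\{n,\frac{\kappa\rho}{K}\right\}\qquad\text{or}\qquad D=\min\left\{\frac nK,\frac{\kappa\rho}{K},\frac{\kappa n}{K^2}\right\},$$

up to factors $D^{o(1)}\,\mathrm{polylog}(n)$, whenever $D$ exceeds a constant. The first formula applies if all queries must be answered correctly at once. The second applies if each query must be answered correctly with constant probability. The lower bounds hold for arbitrary data structures with unlimited computation, even if only a polynomially small (in $D$) fraction of the threshold is required. The upper bounds use exhaustive search in general. If $K\ge3\rho\ln(10/\epsilon)$, a polynomial-time greedy algorithm attains the first bound, and also the second when costs are modular.

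## 1 Introduction

A set function $f:2^V\to\mathbb R$ is submodular if the marginal gain $\Delta f(X,v)=f(X\cup\{v\})-f(X)$ of an element $v\notin X$ never increases as $X$ grows. Covering problems for such functions go back to Wolsey (1982). Wan et al. (2010) allowed the cost to be submodular as well.

**Submodular Cost Submodular Cover (SCSC).** The input is a monotone submodular benefit $f$ and a monotone submodular cost $c$ on a set $V$ of size $n$, together with a threshold $\tau\le f(V)$. The goal is a cheapest set $A^*$ with $f(A^*)\ge\tau$.

When $f$ is the influence of a seed set in a social network (Kempe et al., 2003), SCSC is called the Influence Threshold problem. Evaluating $f$ requires many large simulated graphs, so one often replaces them by a compact oracle, such as the sketch of Cohen et al. (2014). That sketch does not depend on the costs and can be reused when prices change.

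This practice motivated Crawford, Kuhnle and Thai (2019) to analyze the greedy algorithm on a surrogate that is within $\epsilon$ of $f$. They obtained logarithmic-type ratios under the condition

$$\mu>4\epsilon\,\rho\,c_{max}/c_{min}.$$

Here $\mu$ is the smallest gain made during the run, $\rho$ is the curvature of $c$, and $c_{max},c_{min}$ are the extreme singleton costs. If a run violates the condition, their ratios do not apply.

Their work leaves a more basic question. Does any compact oracle keep enough information to solve the problem without such a condition? And does the factor $\rho\,c_{max}/c_{min}$ come from the analysis or from the problem? We answer both by determining, nearly tightly, the trade-off between the size of an oracle and the ratio it supports.

### 1.1 Our Contributions

Let $\kappa$ bound $c_{max}/c_{min}$, let $\rho$ bound the curvature, and let $K$ be the desired ratio. Define

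$$D_{\rm all}=\min\left\{n,\frac{\kappa\rho}{K}\right\},\qquad D_{\rm each}=\min\left\{\frac nK,\frac{\kappa\rho}{K},\frac{\kappa n}{K^2}\right\}.$$

For $K\ge2$, we construct oracles with $\tilde O((1+D)/\epsilon^2)$ bits per vertex that give ratio $K$ and benefit at least $(1-\epsilon)\tau$ (Theorem 1). With $D=D_{\rm all}$, one stored string serves all costs and thresholds simultaneously. With $D=D_{\rm each}$, each query succeeds with constant probability. No assumption on marginal gains is needed. The query time is polynomial in the cases specified in Theorem 1, and may be exponential otherwise.

We prove that, for large $D$, both models require $D^{1-o(1)}$ bits per vertex, whatever is stored and however it is used (Theorem 2). The hard networks are single directed bipartite graphs. A bound of $D^{1-\eta}$ survives even if the benefit may drop to $D^{-\gamma}\tau$, for a constant $\gamma=\gamma(\eta)>0$.

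For oracles of near-linear size and fixed $\epsilon$, the two theorems determine the best ratio up to polylogarithmic factors (Corollary 1). It is $\kappa\rho$ in the first model and $\min\{n,\kappa\rho,\sqrt{\kappa n}\}$ in the second. So the factor in the condition of Crawford et al. is intrinsic to compact oracles. With unrestricted modular costs, no oracle of near-linear size achieves a ratio better than $n/\mathrm{polylog}(n)$, although such oracles can estimate the influence of any given set accurately.

**Organization.** Sections 1.2 and 1.3 contain related work and definitions. Section 2 states and discusses the theorems and sketches their proofs. Section 3 applies them to oracles of near-linear size. Complete proofs are in Appendices A and B.

### 1.2 Related Work

**Submodular Cost Submodular Cover.** With exact values, the greedy algorithm has a logarithmic ratio for modular costs (Wolsey, 1982) and loses a further factor $\rho$ for submodular costs (Wan et al., 2010). Iyer and Bilmes (2013) gave algorithms and query lower bounds for general costs. Horel and Singer (2016) and Bateni et al. (2017) showed that inexact values can make maximization require exponentially many queries. These lower bounds restrict access to a black box. Ours restrict only the number of stored bits.

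**Sketches of influence and coverage.** The oracle of Cohen et al. (2014) uses $\tilde O(n/\epsilon^2)$ bits and estimates each fixed set within relative error $\epsilon$ with high probability. Accurately estimating all sets of a coverage function at once takes $\tilde\Theta(n^2)$ bits (Chierichetti et al., 2026). That bound does not settle our question: for constant $\kappa$, $\rho$ and $\epsilon$, Theorem 1 answers all covering queries at once with $\tilde O(n)$ bits.

The closest upper bounds are for costs that are known in advance. Bateni et al. (2017) gave a sketch of size $\tilde O(n)$ for maximum coverage and partial cover with unit costs. Nguyen et al. (2019) used space $\tilde O(n\,c_{max}/c_{min})$ for budgeted coverage with modular costs. Antonellis et al. (2009) studied oracles whose queries specify the elements to be covered. Assadi, Khanna and Li (2016) found the space-approximation trade-off for streaming set cover, where every element must be covered. We know of no earlier nearly tight bounds for costs given at query time.

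**Techniques.** Our sketch combines residual sampling along a greedy order, as in the SKIM algorithm of Cohen et al., with the idea of Bateni et al. that buying a few extra sets makes the remaining instance sparse. Lemma 2 is a standard closure argument, also used by Gupta et al. (2011) to decompose submodular functions.

Goel et al. (2012) used induced matchings for one-way communication lower bounds. We use the nearly complete graphs of Alon, Moitra and Sudakov (2012), which build on a construction of Fox and Loh (2012). Assadi, Khanna, Li and Yaroslavtsev (2016) applied these graphs to sketches for matching. Our information argument adapts the method of Bar-Yossef et al. (2004).

### 1.3 Definitions

**Networks.** A network consists of directed graphs $G_1,\dots,G_N$ on a vertex set $V$ of size $n\ge2$. The benefit $f(X)$ is the average number of vertices reachable from $X$, counting $X$ itself. Let $R(X)$ be the set of pairs $(v,i)$ such that $v$ is reachable from $X$ in $G_i$. Then $f(X)=|R(X)|/N$ and $|X|\le f(X)\le n$.

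**Costs.** For $1\le\kappa\le\infty$ and $1\le\rho\le n$, the class $\mathcal C(\kappa,\rho)$ consists of the monotone submodular functions $c$ with $c(\emptyset)=0$, $c_{min}>0$,

$$\frac{c_{max}}{c_{min}}\le\kappa,\qquad\text{and}\qquad\sum_{v\in X}c(v)\le\rho\,c(X)\quad\text{for all }X\subseteq V.$$

Modular costs correspond to $\rho=1$. The class $\mathcal C(\infty,n)$ restricts neither the singleton costs nor the curvature.

**Bicriteria solutions.** A query is a pair $(c,\tau)$ with $c\in\mathcal C(\kappa,\rho)$ and $0<\tau\le n$. For $K\ge1$ and $0<\theta\le1$, a set $A$ is a $(K,\theta)$-solution if $c(A)\le K\,c(A^*)$ and $f(A)\ge\theta\tau$.

**Oracles.** An oracle of size $s$ consists of an encoder and a decoder. They share a random string, which is not charged to the size, and both know $n,\kappa,\rho,K,\theta$. The encoder maps a network to $s$ bits. The decoder receives those bits and a query, with unlimited access to $c$, and returns a set.

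- In a *for-all* $(K,\theta)$-oracle, for every network, with probability at least $2/3$ the decoder returns a $(K,\theta)$-solution to every query.
- In a *for-each* $(K,\theta)$-oracle, for every network and every query, the decoder returns a $(K,\theta)$-solution with probability at least $2/3$.

The problem is only of interest because the encoder does not know $c$. Otherwise it could store an optimal solution for each threshold $(1+\epsilon)^j$. The notation $\tilde O$ hides powers of $\log(n/\epsilon)$.

## 2 Space and Approximation Results

### 2.1 The Size of an Influence Oracle for SCSC

**Theorem 1.** *Let $K\ge2$ and $0<\epsilon<1$. There is a for-all $(K,1-\epsilon)$-oracle of size $\tilde O(n(1+D_{\rm all})/\epsilon^2)$, and a for-each $(K,1-\epsilon)$-oracle of size $\tilde O(n(1+D_{\rm each})/\epsilon^2)$.*

*If $K\ge3\rho\ln(10/\epsilon)$, the for-all bound is attained with a decoder that runs in time polynomial in $n$ and $1/\epsilon$. If moreover $\rho=1$, so is the for-each bound.*

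**Discussion of Theorem 1.** The oracle stores $O(\log^2n)$ surrogate functions, each of which is monotone and submodular. The efficient decoder runs the usual cost-effectiveness greedy rule on them.

The for-all guarantee also covers costs that are chosen after earlier answers have been seen. In the for-each model, $\tilde O((1+n/K)/\epsilon^2)$ bits per vertex suffice for arbitrary monotone submodular costs, with no dependence on curvature.

**Theorem 2.** *Let $K\ge1$. Consider a for-all $(K,\theta)$-oracle and put $D=D_{\rm all}$, or a for-each $(K,\theta)$-oracle and put $D=D_{\rm each}$. Let $s$ be its size.*

1. *For every $\eta\in(0,1)$ there are $\gamma>0$ and $D_0$, depending only on $\eta$, such that $D\ge D_0$ and $\theta\ge D^{-\gamma}$ imply $s\ge nD^{1-\eta}$.*
2. *For fixed $\theta>0$ and sufficiently large $D$, we have $s\ge nD^{1-O(1/\log\log D)}$.*

*Both statements hold even if the oracle has to work only for $N=1$ and graphs in which every arc goes from a source to a sink.*

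**Discussion of Theorem 2.** The hard networks are independent cascade instances with all probabilities equal to one. The hard costs are simple: a modular function with at most two prices, plus one fixed charge. The fixed charge is absent when $\rho=1$ or $\kappa=\infty$.

The difficulty does not lie in covering the last few vertices. Up to the factors in the theorems, reaching one percent of the threshold takes as much space as reaching ninety-nine percent.

We do not determine the $D^{o(1)}$ factor or the best dependence on $\epsilon$. We also leave open which sizes are attainable in polynomial time outside the cases of Theorem 1.

### 2.2 Comparison of the Two Guarantees

**Examples.** The table gives the optimal number of bits per vertex for fixed $\epsilon$, up to the factors above. Each entry applies when it exceeds a sufficiently large constant.

| Costs | For-all | For-each |
|---|---|---|
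| Modular, $c_{max}/c_{min}\le\kappa\le n$ | $\kappa/K$ | $\kappa/K$ |
| Modular, unrestricted | $n$ | $n/K$ |
| Submodular, unrestricted | $n$ | $n/K$ |
| Submodular, equal singleton costs | $n/K$ | $n/K^2$ |

The two formulas agree when $\kappa\rho\le n$ and $\rho\le n/K$. In that range, the ratio times the number of bits per vertex is about $\kappa\rho$. When singleton costs are unrestricted, submodular costs need essentially no more space than modular ones.

### 2.3 Proof Sketches of Theorems 1 and 2

**Proof Sketch of Theorem 1.** **(a)** The encoder orders the vertices greedily, ignoring costs. If the first $z$ vertices have benefit $O(\tau)$, then every remaining marginal gain is $O(\tau/z)$. Storing about $k$ residual samples per vertex then gives an estimate that fails on a fixed set with probability $e^{-\Omega(\epsilon^2kz)}$.

**(b)** The decoder buys as long a prefix as the ratio $K$ permits. It then has to examine only $\exp(\tilde O(Dz))$ sets, so $k=\tilde O((1+D)/\epsilon^2)$ suffices.

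**(c)** The estimate is submodular, so the search can be done greedily.

**Proof Sketch of Theorem 2.** **(a)** Take a nearly complete bipartite graph between rows and columns whose edges split into few induced matchings. Columns become audiences and matchings become groups of potential seeds. Each edge hides random information about which seed reaches which audience.

**(b)** A query makes some seeds associated with one row cheap. Since the matchings are induced, these seeds have almost all of their influence inside a small common audience. Each reaches at most one column outside it. A good solution must contain many seeds that do reach one.

**(c)** The stored string must therefore carry much of the information hidden in that row. The row is not known in advance, so the same holds for every row.

## 3 Application to Oracles of Near-Linear Size

Put $K^*=\kappa\rho$ in the for-all model, assuming $\kappa<\infty$. Put $K^*=\min\{n,\kappa\rho,\sqrt{\kappa n}\}$ in the for-each model.

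**Corollary 1.** *Fix $\epsilon\in(0,1)$. In either model there is a $(\max\{2,K^*\},1-\epsilon)$-oracle of size $\tilde O(n)$. Conversely, for fixed $a>0$ and large $n$, every $(K,1-\epsilon)$-oracle of size at most $n(\ln n)^a$ has $K\ge K^*/(\ln n)^{2a}$.*

*Proof.* If $K\ge K^*$ then $D\le1$, and Theorem 1 gives the first claim. If $K<K^*/(\ln n)^{2a}$ and $n$ is large, then $D>(\ln n)^{2a}$. Theorem 2 with $\eta=1/2$ then gives $s>n(\ln n)^a$. ∎

**The reachability oracle of Cohen et al.** On a single graph, this oracle is determined by the shared random ranks and by at most $k$ vertex names for each vertex. Any algorithm that learns about the network only through it is therefore a decoder for an oracle of size $O(nk\log n)$.

For polylogarithmic $k$ and unrestricted modular costs, such an algorithm has worst-case ratio at least $n/\mathrm{polylog}(n)$, even if it needs only a fixed fraction of the threshold. Thus logarithmic ratios like those of Crawford et al. cannot hold unconditionally for this oracle, or for any replacement of near-linear size.

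## Appendix A: Proof of Theorem 1

Let $D\le n$ be the parameter of the model under consideration. For a sufficiently large absolute constant $C$, set

$$\xi=\epsilon/5,\qquad \ell=1+\ln(2/\xi),\qquad k=\lceil C\xi^{-2}\ell(1+D)\ln n\rceil .$$

### (a) The encoder

Order the vertices as $v_1,\dots,v_n$, where $v_{z+1}$ is a remaining vertex of largest marginal gain with respect to $Z_z=\{v_1,\dots,v_z\}$. By submodularity, the greedy gains are nonincreasing. Hence

$$\Delta f(Z_z,v)\le f(Z_z)/z\qquad(z\ge1,\ v\in V).\tag{1}$$

Let $\mathcal P$ be the set of powers of two in $[1,n]$. A *level* is a pair $(z,T)$ with $z\in\mathcal P\cup\{0\}$ and $T\in\mathcal P$. Write $\bar z=\max\{z,1\}$. The encoder stores the order, and does the following at each level.

1. It stores a number $\phi\ge0$ with $|\phi-f(Z_z)|\le\xi$.
2. It marks a vertex $v$ as *heavy* if $f(Z_z\cup\{v\})\ge2T$, and as *light* otherwise.
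3. It sets $p=k\bar z/T$. On each pair outside $R(Z_z)$ it places an independent Poisson number of distinct tokens, with mean $p/N$.
4. For each light $v$, it stores the list of tokens lying in $R(\{v\})$.

The expected length of the list of a light $v$ is $p\,\Delta f(Z_z,v)\le2k$. For $z=0$ this holds because $f(\{v\})<2T$. For $z\ge1$ it follows from (1) and $f(Z_z)<2T$.

There are $O(\log^2n)$ levels. By Markov's inequality, with probability at least $0.9$ the lists have total length $O(nk\log^2n)$. Numbering the listed tokens consecutively, we need $O(\log(n/\epsilon))$ bits per entry. The total size is then $\tilde O(n(1+D)/\epsilon^2)$. If the lists are longer, the encoder writes a dummy string, and we count this as a failure.

The data of one level define the function

$$F(X)=\min\Big\{2T,\ \phi+2T\cdot\#\{\text{heavy }v\in X\}+\tfrac1p\cdot\#\{\text{tokens listed for some light }v\in X\}\Big\}.$$

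It is the truncation of a constant plus a modular function plus a coverage function, so it is monotone and submodular. Call $F$ *accurate on $X$* if

$$\big|F(X)-\min\{2T,f(Z_z\cup X)\}\big|\le2\xi T .$$

**Lemma 1.** *Fix a level $(z,T)$ and a family of at most $(n+1)^{128\ell(1+D)\bar z}$ sets, chosen independently of the tokens. With probability at least $1-n^{-20}$, $F$ is accurate on every set of the family.*

*Proof.* If $X$ contains a heavy vertex, both terms equal $2T$. Otherwise the number $Y$ of counted tokens is Poisson with mean $pr$, where $r=f(Z_z\cup X)-f(Z_z)$.

A Poisson variable of mean $\lambda$ deviates from its mean by at least $u$ with probability at most $2\exp(-u^2/(2(\lambda+u)))$. Taking $u=\xi pT$ gives, when $r\le2T$,

$$\Pr\big[\,|\min\{2T,Y/p\}-\min\{2T,r\}|>\xi T\,\big]\le2\exp(-\xi^2k\bar z/6).$$

The same bound holds when $r>2T$, because $Y$ then stochastically dominates a Poisson variable of mean $2pT$. The rounding of $\phi$ adds an error of at most $\xi\le\xi T$. A union bound over the family proves the lemma when $C$ is large. ∎

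We will use that there are at most $(n+1)^a$ sets of size at most $a$.

### (b) The decoder

If $\tau\le1$, a cheapest vertex is optimal. Otherwise choose $T\in\mathcal P$ with $T\le\tau<2T$. The decoder tries, in increasing order, the $O(n\log n)$ guesses

$$B\in\{c(v)(5/4)^j:\ v\in V,\ 0\le j\le\lceil\log_{5/4}n\rceil\}.$$

The value $c(A^*)$ lies between the largest singleton cost in $A^*$ and $n$ times that cost. So some guess $B^*$ satisfies $c(A^*)\le B^*\le\frac54c(A^*)$.

For a guess $B$, put $H=KB/8$. If $H\ge nc_{max}$, the decoder returns $V$, which is feasible and costs at most $H$. Otherwise it takes the largest $z\in\mathcal P\cup\{0\}$ with $zc_{max}\le H$. Then

$$c(Z_z)\le H,\qquad \bar z\ge\frac{H}{2c_{max}}=\frac{KB}{16c_{max}}.\tag{2}$$

Using the function $F$ of level $(z,T)$, the decoder searches a family $\mathcal F_B$ for a set $X$ with

$$F(X)\ge\tau-3\xi T.\tag{3}$$

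If it finds one, it returns $Z_z\cup X$. Otherwise it moves to the next guess. It returns $V$ if all guesses fail.

We will choose the families so that the following hold.

- **(F1)** Every member of $\mathcal F_B$ costs at most $B+H$.
- **(F2)** Every set of cost at most $B$ is contained in a member of $\mathcal F_B$.
- **(F3)** With probability at least $0.9$, for every guess $B$, the corresponding $F$ is accurate on all of $\mathcal F_B$.

These properties imply correctness. By (F2) and (F3), the family for $B^*$ contains a set $X\supseteq A^*$ with $F(X)\ge\tau-2\xi T$. So the decoder stops at some $B\le B^*$. By accuracy and (3), its output has benefit at least $\tau-5\xi T\ge(1-\epsilon)\tau$. By (F1), (2) and $K\ge2$, its cost is at most

$$B+2H\le\tfrac54\left(1+\tfrac K4\right)c(A^*)\le K\,c(A^*).$$

The total failure probability is at most $0.2$.

**The for-all oracle.** Let $\mathcal F_B=\{X:c(X)\le B\}$. Properties (F1) and (F2) are immediate. By the curvature bound and (2), every member satisfies

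$$|X|\le\min\{n,\rho B/c_{min}\}\le\min\{n,16\kappa\rho\bar z/K\}\le16D_{\rm all}\bar z.\tag{4}$$

At each level, apply Lemma 1 to the family of all sets of size at most $16\ell D_{\rm all}\bar z$. These families do not depend on the query. A union bound over the levels therefore gives (F3) for all queries simultaneously.

**The for-each oracle.** If $D_{\rm each}=\kappa\rho/K$, the for-all oracle is already small enough. Otherwise define

$$\mathrm{cl}(Y)=\{v\in V:\Delta c(Y,v)\le H/n\},\qquad \mathcal F_B=\{\mathrm{cl}(Y):\ c(Y)\le B,\ |Y|\le8n/K\}.$$

**Lemma 2.** *This family satisfies (F1) and (F2).*

*Proof.* We have $Y\subseteq\mathrm{cl}(Y)$, and submodularity gives $c(\mathrm{cl}(Y))\le c(Y)+n\cdot H/n\le B+H$.

Now let $c(X)\le B$. Start from $Y=\emptyset$ and repeatedly add an element of $X$ whose marginal cost exceeds $H/n$. Since $c(Y)\le c(X)\le B$, this stops after at most $Bn/H=8n/K$ steps. At that point $X\subseteq\mathrm{cl}(Y)$. ∎

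The family has at most $(n+1)^{8n/K}$ members. We claim that $8n/K\le128D_{\rm each}\bar z$. If $D_{\rm each}=n/K$, this holds because $\bar z\ge1$. If $D_{\rm each}=\kappa n/K^2$, it holds because (2) and $B\ge c_{min}$ give $\bar z\ge K/(16\kappa)$.

For a fixed query, the families and their levels do not depend on the tokens. Lemma 1 and a union bound over the guesses give (F3).

### (c) The greedy decoder

Assume $K\ge3\rho\ln(10/\epsilon)$, and consider the for-all oracle first. Replace the search of $\mathcal F_B$ by the following procedure.

Start from $X=\emptyset$. Repeatedly add a vertex $v\notin X$ that maximizes $\Delta F(X,v)/c(v)$ among those with $c(v)\le B$. Accept as soon as (3) holds. Otherwise, reject the guess once no eligible vertex remains or the added singleton costs sum to at least $\rho B\ln(2/\xi)$.

This sum never exceeds $\rho B\ell$. As in (4), every set reached has size at most $16\ell D_{\rm all}\bar z$. So $F$ is accurate on it, and an accepted set yields benefit at least $(1-\epsilon)\tau$.

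For $B=B^*$, all vertices of $A^*$ are eligible, and their singleton costs sum to at most $\rho B$. By monotonicity and submodularity of $F$, the chosen vertex $v$ satisfies

$$F(A^*)-F(X)\le\sum_{u\in A^*\setminus X}\Delta F(X,u)\le\rho B\,\frac{\Delta F(X,v)}{c(v)}.$$

So each step leaves at most a fraction $1-c(v)/(\rho B)$ of a positive gap $F(A^*)-F(X)$. The gap starts at no more than $2T$. It is therefore at most $\xi T$ by the time either rejection condition is met. Since $F(A^*)\ge\tau-2\xi T$, the guess $B^*$ is accepted.

The decoder thus stops at some $B\le B^*$, and its output costs at most

$$2H+\rho B\ell\le\left(\tfrac5{16}K+2\rho\ln(10/\epsilon)\right)c(A^*)\le K\,c(A^*).\tag{5}$$

Finally, consider the for-each bound with $\rho=1$. Here $\min\{n,\kappa\}/K\le1+D_{\rm each}$. If $\kappa\le n$, the for-all oracle therefore suffices.

If $\kappa>n$, run the encoder with $D=n/K$ and start the greedy procedure from $X_0=\{v:c(v)\le H/n\}$. This set costs at most $H$, which (5) already allows for. The procedure adds at most $B\ell/(H/n)=8\ell n/K$ further vertices. For each guess, apply Lemma 1 to the family consisting of $A^*$ and all sets $X_0\cup Y$ with $|Y|\le8\ell n/K$. The rest of the argument is unchanged. ∎

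## Appendix B: Proof of Theorem 2

### (a) The hard networks

An *$(m,t,\delta)$-design* is a bipartite graph $\Gamma$ with $m$ rows, $m$ columns and at least $(1-\delta)m^2$ edges, together with a partition of its edges into $t\ge m$ induced matchings, some possibly empty. A matching is induced if, for any two of its edges $(i,e)\ne(i',e')$, the pair $(i,e')$ is not an edge of $\Gamma$.

The next lemma is a bipartite form of the construction of Alon, Moitra and Sudakov (2012). We include its proof for completeness.

**Lemma 3.** *For integers $q\ge2$ and $d\ge1$, there is a design with $m=q^d$, $t=(24q)^d$ and $\delta=2e^{-2d/q^4}$.*

*Proof.* Index the rows and the columns by $\{1,\dots,q\}^d$. Let $\bar r$ be the mean of $\|i-e\|^2$ over all pairs. Join $i$ to $e$ if $\big|\|i-e\|^2-\bar r\big|\le d$. For a uniformly random pair, $\|i-e\|^2$ is a sum of $d$ independent terms in $[0,q^2]$. Hoeffding's inequality gives the stated $\delta$.

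Split the edges into at most $(2q)^d$ classes according to the vector $i+e$. Each class is a matching. Two edges $(i,e)$ and $(i',e')$ of one class satisfy $i-e'=i'-e$ and

$$\|i-i'\|^2+\|i-e'\|^2=\tfrac12\big(\|i-e\|^2+\|i'-e'\|^2\big).$$

Say that two distinct edges of a class conflict if $(i,e')$ is an edge, or equivalently if $(i',e)$ is an edge. A conflict forces $\|i-i'\|^2\le2d$.

An integer vector $u$ with $\|u\|^2\le2d$ has $\|u\|_1\le2d$. The number of such vectors, including zero, is at most $\sum_{u\in\mathbb Z^d}2^{2d-\|u\|_1}=12^d$. So each edge conflicts with fewer than $12^d$ others. Greedy coloring splits each class into $12^d$ induced matchings. ∎

The main step is the following.

**Proposition 1.** *Suppose an $(m,t,\theta/64)$-design exists with $m\ge8$ and $t\le2^{-18}\theta^2D$. Then, in either model, every $(K,\theta)$-oracle has size $s\ge2^{-15}\theta nm^2/t$.*

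We prove it in the rest of part (a) and in parts (b) and (c). Part (d) deduces the theorem.

**Parameters.** In the for-all model, put $K_0=1$ and $L=1$. In the for-each model, put $K_0=K$ and $L=\lceil256K/\theta\rceil$. Since $\rho\le n$, in both models

$$D\le\min\left\{\frac n{K_0},\frac{\kappa\rho}K,\frac{\kappa n}{KK_0}\right\}.\tag{6}$$

Set

$$W=\lceil32K_0/\theta\rceil,\qquad\Lambda=\max\{L,W\}\le257K_0/\theta,\qquad g=\Big\lfloor\frac n{4t\Lambda}\Big\rfloor,\qquad M=gm.$$

The hypothesis on $t$ and the first term of (6) give $4t\Lambda\le n$. Hence $g\ge1$ and

$$M\ge\frac{nm}{8t\Lambda}\ge\frac{\theta nm}{2056\,tK_0}.\tag{7}$$

**Vertices and arcs.** Call a row *full* if it has at most $\theta m/32$ non-neighbors in $\Gamma$. By Markov's inequality, at least $m/2$ rows are full. Write $u(i,e)\in[t]$ for the index of the matching that contains the edge $(i,e)$.

The network has the following vertices.

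- There is a source $(a,u,l,r)$ for each $a\in[g]$, $u\in[t]$, $l\in[L]$ and $r\in\mathbb Z_3$.
- There is a *bundle* $(a,e)$ of $W$ sinks for each $a\in[g]$ and each column $e$. So there are $M$ bundles.

These are $g(3tL+mW)\le n$ vertices. Any remaining vertices are isolated.

A *slot* is a tuple $j=(a,i,e,l)$ in which $a\in[g]$, $l\in[L]$, the row $i$ is full, and $(i,e)\in\Gamma$. Its bundle is $(a,e)$. Let $J$ be the set of all slots, and $J_i$ the set of slots of row $i$.

A vector $x\in\mathbb Z_3^J$ determines the arcs. For each slot $j=(a,i,e,l)$, the source $(a,u(i,e),l,x_j)$ has an arc to every sink of the bundle $(a,e)$. Each source reaches at most $m$ bundles.

### (b) The hard queries

Fix a full row $i$ and a vector $y\in\mathbb Z_3^{J_i}$. For each $j=(a,i,e,l)\in J_i$, let $v_j$ be the source $(a,u(i,e),l,y_j)$. These sources are distinct, because a matching has at most one edge at $i$. Let $Q=\{v_j:j\in J_i\}$. Call $j$ a *hit* if $y_j=x_j$.

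Put $w=64Km/\theta$ and $\sigma=\max\{1,w/\kappa\}$. The query associated with $(i,y)$ is

$$\tau=WM/4,\qquad c(X)=|X\cap Q|+(\sigma-1)\,\mathbf 1[X\cap Q\ne\emptyset]+w\,|X\setminus Q|.$$

The function $c$ is monotone and submodular. Its singleton values are $\sigma$ and $w$, with $1\le w/\sigma\le\kappa$. Its curvature is at most $\sigma$.

The second term of (6), together with $m\le t\le2^{-18}\theta^2D$, gives $\sigma\le\rho$. So $c\in\mathcal C(\kappa,\rho)$. Also $\tau\le n$, so the query is admissible for every $x$.

We also have $\sigma\le M$. This is clear if $\sigma=1$. Otherwise, (7) and the third term of (6) give

$$\frac{\sigma}{M}=\frac{w}{\kappa M}\le\frac{64\cdot2056\,tKK_0}{\theta^2\kappa n}\le1.$$

**Lemma 4.**

1. *If at least $M/4$ bundles are bundles of hits, then $c(A^*)\le2M$.*
2. *If $c(A)\le2KM$ and $f(A)\ge\theta\tau$, then $v_j\in A$ for at least $\theta M/8$ hits $j$.*

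*Proof.* For the first claim, choose one hit $j$ for each such bundle and take the vertices $v_j$. They have benefit at least $\tau$ and cost at most $M+\sigma\le2M$.

For the second claim, note first that $|A\setminus Q|\le2KM/w=\theta M/(32m)$. Also $|A|\le2K_0M$. In the for-each model this follows from $|A|\le c(A)$. In the for-all model it follows from $|Q|\le M$ and the bound on $|A\setminus Q|$. Hence $|A|\le\theta WM/16$.

Let $h$ be the number of hits $j$ with $v_j\in A$. We count the bundles to which $A$ has arcs.

- At most $\theta M/32$ bundles $(a,e')$ have $(i,e')\notin\Gamma$, because $i$ is full.
- At most $m|A\setminus Q|\le\theta M/32$ bundles receive arcs from $A\setminus Q$.
- At most $h$ other bundles receive arcs from $A\cap Q$.

To see the last point, suppose that $v_j$, with $j=(a,i,e,l)$, has arcs to a bundle $(a,e')$ with $(i,e')\in\Gamma$. Those arcs come from a slot $(a,i',e',l)$ whose edge $(i',e')$ lies in the same matching as $(i,e)$. The matching is induced and $(i,e')\in\Gamma$, so $(i',e')=(i,e)$. That slot is therefore $j$ itself, and $x_j=y_j$.

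Altogether,

$$\theta WM/4\le f(A)\le|A|+W(\theta M/16+h)\le W(\theta M/8+h),$$

which gives $h\ge\theta M/8$. ∎

### (c) The information stored by the oracle

We show in each model that

$$s\ge K_0mM/12.\tag{8}$$

Together with (7), this proves Proposition 1.

**The for-all model.** By averaging, we can fix the random string so that the oracle answers all queries correctly for at least two thirds of the vectors $x$. Call these vectors good.

Let $x$ and $x'$ be good vectors with the same encoding. We claim that in every full row $i$ they differ in fewer than $M/4$ slots.

Suppose not. For $j\in J_i$, put $y_j=x_j$ if $x_j\ne x'_j$, and $y_j=x_j+1$ otherwise. The decoder returns the same set $A$ to the query $(i,y)$ for both networks. Since $L=1$, distinct slots of $J_i$ have distinct bundles. So Lemma 4(1) applies to $x$, and $c(A)\le2KM$. For $x'$ there are no hits, yet $A$ has benefit at least $\theta\tau$. This contradicts Lemma 4(2) and proves the claim.

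Since $|J_i|\ge31M/32$, good vectors with a common encoding are within Hamming distance $|J|/3$ of each other. By Hoeffding's inequality, a ball of this radius contains at most a fraction $e^{-2|J|/9}$ of $\mathbb Z_3^J$. Thus

$$2^se^{-2|J|/9}\ge2/3.$$

With $|J|\ge31mM/64$ and $mM\ge64$, this gives (8).

**The for-each model.** Choose $x$ uniformly at random, and let $x^i$ be its restriction to $J_i$. Let $\Pi$ be the encoding together with the random string. We measure mutual information in nats. The random string is independent of $x$, and the rows of $x$ are independent. So

$$\sum_{i\text{ full}}I(x^i;\Pi)\le I(x;\Pi)\le s.\tag{9}$$

There are at least $m/2$ full rows. It therefore suffices to prove $I(x^i;\Pi)\ge KM/6$ for each of them.

Fix a full row $i$. Draw $y$ with fresh randomness, independently for each slot. With probability $1/L$ put $y_j=x_j$. Otherwise choose $y_j$ uniformly from the other two values. Let $A$ be the answer to the query $(i,y)$, and define

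$$\hat A=\{j\in J_i:v_j\in A\}\ \text{ if }c(A)\le2KM,\qquad \hat A=\emptyset\ \text{ otherwise}.$$

The set $\hat A$ is a function of $(\Pi,y)$, and always $|\hat A|\le2KM$.

*The decoder finds many hits.* At least $31M/32$ bundles belong to slots of $J_i$. Each is the bundle of a hit independently, with probability $1-(1-1/L)^L\ge1-1/e$. The expected number of such bundles is at least $0.6M$. By Hoeffding's inequality, there are fewer than $M/4$ of them with probability at most $e^{-2(0.35)^2M}<1/6$, since $M\ge8$.

The oracle errs with probability at most $1/3$. By both parts of Lemma 4, with probability at least $1/2$ the set $\hat A$ contains at least $\theta M/8$ hits. Taking expectations,

$$\frac1L\sum_{j\in J_i}\Pr[j\in\hat A\mid j\text{ is a hit}]\ge\frac{\theta M}{16}.\tag{10}$$

*Information splits over the slots.* Put $I_j=I(x_j;\Pi\mid y)$. Given $y$, the coordinates of $x^i$ are independent. Given $x^i$, the vector $y$ is independent of $\Pi$. These two facts give, respectively, the two inequalities

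$$\sum_{j\in J_i}I_j\le I(x^i;\Pi\mid y)\le I(x^i;\Pi).\tag{11}$$

*Finding a hit requires information.* Fix $j$, and let $O=(\Pi,(y_{j'})_{j'\ne j})$. The other coordinates of $y$ are independent of the pair $(x_j,y_j)$, so $I_j=I(x_j;O\mid y_j)$. Given $x_j$, the variable $O$ is independent of $y_j$. Let $P_r$ be the law of $O$ given $x_j=r$.

Write $d_H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. This is a metric, and $\mathrm{KL}(P\|P')\ge d_H(P,P')^2$.

Let $\{b,r,r'\}=\mathbb Z_3$, and let $\bar P$ be the law of $O$ given $y_j=b$. Given $y_j=b$, the variable $x_j$ takes each of the values $r,r'$ with probability $(1-1/L)/2\ge1/4$. Hence

$$I(x_j;O\mid y_j=b)\ge\tfrac14\big(\mathrm{KL}(P_r\|\bar P)+\mathrm{KL}(P_{r'}\|\bar P)\big)\ge\tfrac18d_H(P_r,P_{r'})^2.$$

The variable $y_j$ is uniform. It follows that $d_H(P_r,P_{r'})^2\le24I_j$ for every pair $r\ne r'$.

Let $E_b$ be the set of values of $O$ for which $j\in\hat A$ when $y_j=b$. For $r\ne b$, the triangle inequality gives $\sqrt{P_b(E_b)}\le\sqrt{P_r(E_b)}+d_H(P_b,P_r)$. Squaring,

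$$P_b(E_b)\le2P_r(E_b)+48I_j.$$

Average this over the six ordered pairs $(b,r)$. Since $j$ fails to be a hit with probability at least $1/2$, we obtain

$$\Pr[j\in\hat A\mid\text{hit}]\le2\Pr[j\in\hat A\mid\text{not a hit}]+48I_j\le4\Pr[j\in\hat A]+48I_j.$$

Now sum over $j\in J_i$, and use (10), (11) and $|\hat A|\le2KM$:

$$16KM\le\frac{\theta ML}{16}\le8KM+48\,I(x^i;\Pi).$$

So $I(x^i;\Pi)\ge KM/6$. By (9), this proves (8) and completes the proof of Proposition 1. ∎

### (d) Choice of the design

The designs of Lemma 3 have $t=(24q)^d$ and $m^2/t=(q/24)^d$.

**Statement 1.** Fix an integer $q$ with $q/24\ge(24q)^{1-\eta/4}$, and put

$$\gamma=\min\left\{\frac\eta{16},\ \frac1{2q^4\ln(24q)}\right\}.$$

Decreasing $\theta$ only weakens the requirement on the oracle, so assume $\theta=D^{-\gamma}$. Let $d$ be the largest integer with $(24q)^d\le D^{1-\eta/4}$.

For large $D$ we have $m\ge8$, $t\le2^{-18}\theta^2D$ and $d\ge\ln D/(2\ln(24q))$. The last inequality gives $2e^{-2d/q^4}\le2D^{-2\gamma}\le\theta/64$. So Proposition 1 applies, and for large $D$,

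$$\frac sn\ge2^{-15}D^{-\gamma}\left(\frac{D^{1-\eta/4}}{24q}\right)^{1-\eta/4}\ge D^{1-\eta}.$$

**Statement 2.** Put $q=\lceil(\ln D)^{1/5}\rceil$, and let $d$ be the largest integer with $(24q)^d\le2^{-18}\theta^2D$. Then $d=\Theta(\log D/\log\log D)$, so $d/q^4\to\infty$. Proposition 1 therefore applies for large $D$. It gives

$$\frac sn\ge2^{-15}\theta\,\frac{t}{576^d}\ge\frac{2^{-33}\theta^3D}{24q\cdot576^d}=D^{1-O(1/\log\log D)}.$$

This completes the proof of Theorem 2. ∎
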